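# The price of a common clustering for symmetric tensors

Claude

*Autonomous unpublished manuscript*

## 1 Model & Algorithm

Let $\mathcal Y\in(\mathbb R^p)^{\otimes m}$, $m\ge2$, be a symmetric tensor, such as the adjacency tensor of a hypergraph. A *membership* consists of labels $z\in[r]^p$ and degrees $\theta\in[0,\infty)^p$. Write $\boldsymbol M\in\{0,1\}^{p\times r}$ for the indicator matrix of $z$, put $\Theta=\mathrm{diag}(\theta)$, and let $P$ be the orthogonal projection onto the column space of $\Theta\boldsymbol M$. With one membership on each mode, the least-squares loss of the degree-corrected block model is

$$\ell(P_1,\dots,P_m)=\min_{\mathcal S}\|\mathcal Y-\mathcal S\times_1\Theta_1\boldsymbol M_1\cdots\times_m\Theta_m\boldsymbol M_m\|_F^2=\|\mathcal Y-(P_1\otimes\cdots\otimes P_m)\mathcal Y\|_F^2 .$$

A hypergraph has only one set of nodes, so its model uses the same membership on all modes. The initialization of Hu (2021) clusters the modes separately and then "averages" the assignments, a step that is neither specified nor analyzed there. This suggests a question: **how should $m$ mode-wise clusterings be merged into one, and how much fit must be lost?**

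We show that selecting the best of the $m$ candidates loses a factor of at most 2, whatever the order. As $m\to\infty$ its worst-case factor tends to $e/(e-1)$, and no merging rule has a smaller limit.

> **Algorithm 1** Best-mode selection
>
> **Input:** a symmetric tensor $\mathcal Y$ and memberships $(z_k,\theta_k)$, $k\in[m]$.
>
> **for** $k\in[m]$ **do** compute $\ell(P_k,\dots,P_k)$ **end for**
>
> Let $\hat k$ minimize these losses.
>
> **Output:** $(z_{\hat k},\theta_{\hat k})$ and the symmetric fit $P_{\hat k}^{\otimes m}\mathcal Y$.

The algorithm takes $O(m^2p^m)$ operations and needs no alignment of labels. Let $\kappa_m$ and $\lambda_m$ be the smallest constants such that

$$\inf_P\ell(P,\dots,P)\le\kappa_m\inf_{P_1,\dots,P_m}\ell(P_1,\dots,P_m),\qquad \min_{k\in[m]}\ell(P_k,\dots,P_k)\le\lambda_m\,\ell(P_1,\dots,P_m)$$

for all $p$ and $r$, all symmetric $\mathcal Y$, and all memberships with $r$ labels. Thus $\kappa_m$ is the price that every merging rule pays in the worst case, $\lambda_m$ is the price that Algorithm 1 pays, and $\kappa_m\le\lambda_m$.

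**Notations**

1. $\gamma=e/(e-1)\approx1.582$, and $d_m=\sum_{k=0}^m(-1)^k/k!$ is the fraction of permutations of $[m]$ without a fixed point.
2. $A\preceq B$ means that $B-A$ is positive semidefinite, and $[A,B]=AB-BA$. Functions of Hermitian operators are defined spectrally.
3. $A^{(l)}$ is the matrix $A$ acting on mode $l$. Operators acting on different modes commute.

**Theorem 1.1** (Price of a common clustering). *For every $m\ge2$,*

$$\frac1{1-d_m}\ \le\ \kappa_m\ \le\ \lambda_m\ \le\ \Big(1+\frac1m\Big)\frac e{e-1}.$$

*Moreover, $\kappa_2=\lambda_2=2$ and $\lambda_3=8/5$. In particular, $\lambda_m<2$ for all $m\ge3$, and*

$$\lim_{m\to\infty}\kappa_m=\lim_{m\to\infty}\lambda_m=\frac e{e-1}.$$

*The same statements hold for the model without degree correction, where $\theta\equiv1$.*

The main ingredient is the following matrix inequality.

**Theorem 1.2** (Correlation gap for operators). *Let $A_1,\dots,A_m$ be random Hermitian matrices with $0\preceq A_l\preceq I$ and an arbitrary joint distribution. Then*

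$$I-\mathbb E[A_1\otimes\cdots\otimes A_m]\ \preceq\ \frac e{e-1}\big(I-\mathbb EA_1\otimes\cdots\otimes\mathbb EA_m\big).$$

*No smaller constant works for all $m$.*

**Corollary 1.** *Let $\mathcal X$ be symmetric, and let $\hat{\mathcal X}=\hat{\mathcal S}\times_1\Theta_1\boldsymbol M_1\cdots\times_m\Theta_m\boldsymbol M_m$ be any estimate of it. Run Algorithm 1 with these memberships on the average of $\hat{\mathcal X}$ over all permutations of the modes. The output $\tilde{\mathcal X}$ has a common membership and satisfies*

$$\|\tilde{\mathcal X}-\mathcal X\|_F^2\le(1+\lambda_m)\|\hat{\mathcal X}-\mathcal X\|_F^2\le3\|\hat{\mathcal X}-\mathcal X\|_F^2 .$$

**Remark 1.** The results compare with earlier work as follows.

1. The best bound we can extract from the literature is $\kappa_m\le\lambda_m\le m$. It follows from the mode-by-mode argument of De Lathauwer et al. (2000) and Jegelka et al. (2008), recalled in Section 2.5. Theorem 1.1 removes the growth in $m$. For order three, the setting of Hu (2021), it replaces 3 by the exact value $\lambda_3=8/5$.

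2. Wang and Zeng (2019) and Han et al. (2020) fit one membership per mode, while Ke et al. (2019) use a common one. For a symmetric mean, Corollary 1 transfers any Frobenius error bound from the first kind of fit to the second. It needs no signal condition, no balance condition and no noise model.

3. Banach (1938) proved that symmetry costs nothing for rank-one approximation. Mickelin and Karaman (2019) showed that this fails for orthogonal approximations. We know of no earlier work that determines the cost for block models.

4. For scalars, Theorem 1.2 is the classical $1-1/e$ bound (Goemans and Williamson, 1994), a basic case of the correlation gap of Agrawal et al. (2012). The scalar proof starts from $\mathbb P(\bigcup_l E_l)\le\min\{1,\sum_l\mathbb P(E_l)\}$, and two upper bounds on an operator cannot in general be replaced by their minimum. Noncommutativity has a real effect here: at $m=3$ it raises the selection constant from $3/2$ to $8/5$ (Section 3). Theorem 1.2 shows that it does not change the limit.

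5. All constants concern squared Frobenius loss and are worst cases over $r$; the lower bound on $\kappa_m$ uses $r=2m-1$. We do not determine $\kappa_m$ for fixed $m\ge3$, or $\lambda_m$ for fixed $m\ge4$. For instance, we obtain $3/2\le\kappa_3\le8/5$.

## 2 Proof of Theorem 1.1

The equality $\lambda_3=8/5$ is proved in Section 3. Everything else is proved here.

### 2.1 Reduction to an operator inequality

Fix orthogonal projections $P_1,\dots,P_m$. Put $Q_j=I-P_j$ and $\bar P=\frac1m\sum_jP_j$. For a uniform random permutation $\sigma$ of $[m]$, define

$$\Pi=\mathbb E_\sigma\big[P_{\sigma(1)}\otimes\cdots\otimes P_{\sigma(m)}\big],\qquad Z=\frac1m\sum_jP_j^{\otimes m}.$$

Since $\mathcal Y$ is symmetric, $\ell$ is invariant under permutations of its arguments. Hence

$$\ell(P_1,\dots,P_m)=\langle\mathcal Y,(I-\Pi)\mathcal Y\rangle,\qquad\frac1m\sum_j\ell(P_j,\dots,P_j)=\langle\mathcal Y,(I-Z)\mathcal Y\rangle.\tag{1}$$

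To prove $\lambda_m\le C$, it therefore suffices to show $I-Z\preceq C(I-\Pi)$. We compare both sides with $I-\bar P^{\otimes m}$.

### 2.2 Sampling with and without replacement

We claim that

$$I-\bar P^{\otimes m}\preceq\Big(1+\frac1m\Big)(I-\Pi).\tag{2}$$

Scalar comparisons of this kind appear in Bobkov (2005) and Roos (2015). We use interpolation and the transposition coupling familiar from Stein's method.

For $t\in[0,1]$, let $P_j(t)=(1-t)\bar P+tP_j$ and $\Pi(t)=\mathbb E_\sigma\bigotimes_lP_{\sigma(l)}(t)$. For $l\ne k$, put

$$D_{lk}=P_{\sigma(l)}-P_{\sigma(k)},\qquad G_{lk}=\prod_{i\ne l,k}P_{\sigma(i)}(t)^{(i)}.$$

Since $P_{\sigma(l)}-\bar P=\frac1m\sum_{k\ne l}D_{lk}$, we have

$$\Pi'(t)=\frac1m\sum_{l\ne k}\mathbb E\big[D_{lk}^{(l)}P_{\sigma(k)}(t)^{(k)}G_{lk}\big]=-\frac t{2m}\sum_{l\ne k}\mathbb E\big[D_{lk}^{(l)}D_{lk}^{(k)}G_{lk}\big].$$

The sums run over ordered pairs, and the second equality averages over the exchange of $\sigma(l)$ and $\sigma(k)$. Next,

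$$-D_{lk}\otimes D_{lk}\preceq Q_{\sigma(l)}\otimes Q_{\sigma(k)}+Q_{\sigma(k)}\otimes Q_{\sigma(l)},\qquad0\preceq P_j(t)\preceq I-tQ_j.$$

Using the same exchange again gives

$$\Pi'(t)\preceq\frac tm\,\mathbb E\sum_{l\ne k}Q_{\sigma(l)}^{(l)}Q_{\sigma(k)}^{(k)}\prod_{i\ne l,k}\big(I-tQ_{\sigma(i)}^{(i)}\big).$$

For fixed $\sigma$, the projections $Q_{\sigma(l)}^{(l)}$ commute. Consider a joint eigenspace on which exactly $n$ of them equal 1. The inner sum is 0 there if $n\le1$, and is $n(n-1)(1-t)^{n-2}$ otherwise. For $n\ge2$,

$$\int_0^1t\,n(n-1)(1-t)^{n-2}\,dt=1.$$

On the same eigenspace, $I-\bigotimes_lP_{\sigma(l)}$ equals $\mathbf 1\{n\ge1\}$. Integrating in $t$ yields $\Pi-\bar P^{\otimes m}\preceq\frac1m(I-\Pi)$, which is (2).

### 2.3 Correlation gap for operators

This subsection proves Theorem 1.2. We work over $\mathbb C$.

Take independent uniform variables $u_l\in(0,1)$, independent of the $A_l$. Replacing $A_l$ by its spectral projection $\mathbf 1\{A_l>u_l\}$ changes neither side of the inequality. So we may assume that each $A_l$ is a projection. Define

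$$B_l=I-A_l^{(l)},\qquad q_l=\mathbb EB_l,\qquad N=\sum_lB_l,\qquad T=\mathbb E\prod_l(I-B_l).$$

The operators $q_l$ commute with each other, but in general not with $T$. Our goal is $I-T\preceq\gamma\big(I-\prod_l(I-q_l)\big)$.

**Step 1: the slack in the union bound controls the commutators.** The slack is

$$R=T-I+\sum_lq_l=\mathbb E(N-I)_+ .$$

Let $C_l=I-\prod_{k\ne l}(I-B_k)$, a projection that acts trivially on mode $l$, and let $W_l=\mathbb E[C_lB_l]$. Then

$$0\preceq W_l\preceq q_l,\qquad\sum_lW_l=\mathbb E\big[N\,\mathbf 1\{N\ge2\}\big]\preceq2R,\qquad T=\mathbb E(I-C_l)-q_l+W_l.\tag{3}$$

Let $h_l$ be any real function of $q_l$. It commutes with $q_l$ and with $\mathbb EC_l$, so $[T,h_l]=[W_l,h_l]$. Expanding $\frac12(I-2\mathrm ih_l)W_l(I+2\mathrm ih_l)\succeq0$ gives

$$\mathrm i[W_l,h_l]\succeq-\tfrac12W_l-2h_lW_lh_l\succeq-\tfrac12W_l-2q_lh_l^2 .$$

Put $H=\sum_lh_l$. Summing over $l$ and using (3) and $HTH\succeq0$, we obtain

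$$\begin{aligned}(I-\mathrm iH)T(I+\mathrm iH)&=T+HTH+\mathrm i[T,H]\\&\succeq T-R-2\sum_lq_lh_l^2\\&=I-\sum_lq_l(I+2h_l^2).\end{aligned}\tag{4}$$

**Step 2: a change of variables.** The map $t\mapsto t/(1+t^2/4)$ is an increasing bijection from $[0,2]$ onto $[0,1]$. Let $x_l$ be its inverse applied to $q_l$, and choose $h_l=x_l/\sqrt8$. Then $q_l(I+2h_l^2)=x_l$.

With $L=\sum_lx_l$, we have $H=L/\sqrt8$, and the right side of (4) is $I-L$. Hence $T\succeq(I-L)(I+L^2/8)^{-1}$, or equivalently

$$I-T\preceq F:=\frac{L+L^2/8}{I+L^2/8}.\tag{5}$$

Also $I-q_l=(I-x_l/2)^2(I+x_l^2/4)^{-1}\preceq e^{-x_l}$, so

$$\prod_l(I-q_l)\preceq e^{-L}.\tag{6}$$

**Step 3: a harmonic mean.** We combine (5) with $0\preceq I-T\preceq I$ by the parallel-sum device (Anderson and Duffin, 1969). Set

$$a=\frac9{8(e-1)}\in(0,1).$$

Write an arbitrary vector as $v=au+(1-a)Fu$, where $u=(aI+(1-a)F)^{-1}v$. Convexity of the quadratic form of $I-T$ gives

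$$\langle v,(I-T)v\rangle\le a\langle u,Fu\rangle+(1-a)\|Fu\|^2.$$

That is,

$$I-T\preceq F\big(aI+(1-a)F\big)^{-1}.\tag{7}$$

**Step 4: a scalar inequality.** By (6), it remains to bound the right side of (7) by $\gamma(I-e^{-L})$. Both are functions of $L$, and both vanish at 0. At an eigenvalue $t>0$ of $L$, taking reciprocals turns the claim into

$$\frac1{1-e^{-t}}\le\gamma+\gamma a\,\frac{1-t}{t(1+t/8)}.$$

Let $b(t)=t/(e^t-1)$ and $g=e/(e-1)^2\in(0.92,0.921)$, so that $\gamma a=9g/8$. The claim becomes

$$b(t)-t\,b(1)\le\frac{9g(1-t)}{8+t}=-g(t-1)+\frac{g(t-1)^2}{8+t}.\tag{8}$$

The partial fraction expansion of $\coth$ gives

$$b(t)=1-\frac t2+\sum_{k\ge1}\frac{2t^2}{t^2+c_k},\qquad c_k=4\pi^2k^2.$$

Therefore

$$b''(t)=\sum_{k\ge1}\frac{4c_k(c_k-3t^2)}{(t^2+c_k)^3}\le\sum_{k\ge1}\frac4{c_k}=\frac16 .$$

Since $b'(1)-b(1)=-g$, Taylor's theorem bounds the left side of (8) by $-g(t-1)+(t-1)^2/12$. This proves (8) for $t\le3$, because $g/11>1/12$.

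For $t\ge3$, the left side of (8) is at most

$$t\Big(\frac1{e^3-1}-\frac1{e-1}\Big)<-0.529\,t.$$

The inequality $(t-4)^2\ge0$ gives $(t-1)/(8+t)\le t/16$, so the right side is at least $-9gt/16>-0.519\,t$. This proves (8), and with it the inequality of Theorem 1.2.

For sharpness, take the scalars $A_l=\mathbf 1\{J\ne l\}$ with $J$ uniform on $[m]$. They require a constant of at least $(1-(1-1/m)^m)^{-1}$, which tends to $\gamma$. □

### 2.4 Lower bound

Split $p=mn$ nodes into groups $U_1,\dots,U_m$ of size $n\ge2$, mark a node $a_j\in U_j$, and take $r=2m-1$. Let $v_j$ be a unit vector supported on $U_j$ and constant on $U_j\setminus\{a_j\}$. Define

$$\mathcal Y=\mathcal C+\mathcal E,\qquad\mathcal C=K\sum_j\mathbf 1_{U_j}^{\otimes m},\qquad\mathcal E=\sum_\sigma v_{\sigma(1)}\otimes\cdots\otimes v_{\sigma(m)},$$

so that $\|\mathcal E\|_F^2=m!$. Either of the following two limits may be used.

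* $K=1$, $v_j=e_{a_j}$ and $n\to\infty$. Then $\mathcal Y$ is a 0/1 tensor: $m$ disjoint cliques, with diagonal entries included, joined by one hyperedge.
* $n=2$, $v_j\perp\mathbf 1_{U_j}$ and $K\to\infty$. Then the clusters constructed below have sizes 1 and 2, so the example does not depend on imbalance.

*Separate memberships.* On mode $k$, take $\theta\equiv1$, keep $U_k$ as one cluster, and split every other $U_j$ into $\{a_j\}$ and its complement. This uses $2m-1$ clusters. The projection $P_k$ fixes every $\mathbf 1_{U_j}$, and it fixes $v_j$ for $j\ne k$.

So the fit reproduces $\mathcal C$ and every term of $\mathcal E$ whose permutation has no fixed point. The remaining terms lie in different blocks $U_{\sigma(1)}\times\cdots\times U_{\sigma(m)}$, and each costs at most 1. Thus

$$\ell(P_1,\dots,P_m)\le m!\,(1-d_m).$$

*A common membership.* Let $P$ come from any membership with $r$ labels and arbitrary degrees, and suppose that $\ell(P,\dots,P)\le m!$. With $Q=I-P$,

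$$\|Q^{(1)}\mathcal C\|_F\le\|Q^{(1)}\mathcal Y\|_F+\|\mathcal E\|_F\le2\sqrt{m!}.$$

Since $\|Q^{(1)}\mathcal C\|_F^2=K^2n^{m-1}\sum_j\|Q\mathbf 1_{U_j}\|^2$, the vectors $u_j=P\mathbf 1_{U_j}$ satisfy

$$\|u_j-\mathbf 1_{U_j}\|\le\eta:=\frac{2\sqrt{m!}}{Kn^{(m-1)/2}}\to0 .$$

On each cluster, every $u_j$ is proportional to $\theta$. If a cluster contained nodes $i\in U_j$ and $i'\in U_k$ with $j\ne k$, we would have

$$0=u_j(i)u_k(i')-u_j(i')u_k(i)\ge(1-\eta)^2-\eta^2,$$

which is impossible once $\eta<1/2$. Hence every cluster lies inside one group.

There are fewer than $2m$ clusters, so some group $U_j$ is a single cluster. On that group, $P$ projects onto $u_j$, and

$$\|Pv_j\|=\frac{|\langle v_j,u_j\rangle|}{\|u_j\|}\le\frac{|\langle v_j,\mathbf 1_{U_j}\rangle|+\eta}{\sqrt n-\eta}\to0.$$

Because $P$ preserves the groups, each of the $m!$ blocks $U_{\sigma(1)}\times\cdots\times U_{\sigma(m)}$ contributes $1-\prod_k\|Pv_k\|^2=1-o(1)$ to the loss. The estimate is uniform in $P$, so $\inf_P\ell(P,\dots,P)\ge(1-o(1))\,m!$. Therefore $\kappa_m\ge1/(1-d_m)$, with or without degree correction.

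### 2.5 Assemble

Apply Theorem 1.2 with $A_1=\dots=A_m=P_J$, where $J$ is uniform on $[m]$. Together with (2), it gives

$$I-Z\preceq\gamma\,(I-\bar P^{\otimes m})\preceq\gamma\Big(1+\frac1m\Big)(I-\Pi).$$

By (1), $\lambda_m\le\gamma(1+1/m)$. This is less than 2 for $m\ge4$. Since $d_m\to1/e$, Section 2.4 gives both limits.

For $m=2$ we use the classical argument. The bound $I-P_k^{\otimes m}\preceq\sum_lQ_k^{(l)}$ and the symmetry of $\mathcal Y$ imply

$$\ell(P_k,\dots,P_k)\le m\|Q_k^{(k)}\mathcal Y\|_F^2\le m\,\ell(P_1,\dots,P_m).$$

Thus $\lambda_2\le2$, while $\kappa_2\ge1/(1-d_2)=2$. □

*Proof of Corollary 1.* Let $\mathcal Y$ be the symmetrization of $\hat{\mathcal X}$. Since $\hat{\mathcal X}$ is a fit with the given memberships, $\ell(P_1,\dots,P_m)\le\|\mathcal Y-\hat{\mathcal X}\|_F^2$. Hence

$$\|\tilde{\mathcal X}-\mathcal X\|_F\le\sqrt{\lambda_m}\,\|\hat{\mathcal X}-\mathcal Y\|_F+\|\mathcal Y-\mathcal X\|_F .$$

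Symmetrization is an orthogonal projection that fixes $\mathcal X$, so

$$\|\hat{\mathcal X}-\mathcal Y\|_F^2+\|\mathcal Y-\mathcal X\|_F^2=\|\hat{\mathcal X}-\mathcal X\|_F^2.$$

The Cauchy–Schwarz inequality finishes the proof. □

## 3 Improvement for order three

We now prove $\lambda_3=8/5$. By (1), the problem has the form of a Bell inequality, with modes as parties and memberships as measurement settings. The example below is the singlet state measured in three equally spaced directions (see Mermin, 1981), realized by partitions. The upper bound is an explicit sum-of-squares certificate, a standard form of proof for such inequalities (see Navascués et al., 2008).

*Proof.* **Lower bound.** Take seven nodes $a_1,a_2,a_3,b_1,b_2,b_3,c$, and let

$$\Omega=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$

Let $\mathcal Y$ equal $\Omega_{ij}$ at every ordering of $(a_i,b_j,c)$, and 0 elsewhere. It consists of six copies of $\Omega$, so $\|\mathcal Y\|_F^2=36$.

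Take $\theta\equiv1$. Let $z_k$ have five clusters: $\{a_k\}$, the other two $a$-nodes, $\{b_k\}$, the other two $b$-nodes, and $\{c\}$. On either triple of nodes,

$$P_k=\tfrac13\mathbf 1\mathbf 1^\top+w_kw_k^\top,\qquad w_k=\sqrt{3/2}\,\big(e_k-\tfrac13\mathbf 1\big).$$

The rows and columns of $\Omega$ sum to zero, so $\|P_j\Omega P_k\|_F^2=(w_j^\top\Omega w_k)^2=\frac94\Omega_{jk}^2$. Consequently,

$$\ell(P_k,P_k,P_k)=36\quad\text{for all }k,\qquad\ell(P_1,P_2,P_3)=36-6\cdot\tfrac94=\tfrac{45}2 .$$

The ratio is $8/5$.

**Upper bound.** Let $P_1,P_2,P_3$ be arbitrary orthogonal projections. For $S\subseteq[3]$, define

$$V_S=\frac13\sum_j\prod_{l\in S}Q_j^{(l)},\qquad F_S=\frac13\sum_j\prod_{l\in S}Q_j^{(l)}\prod_{l\notin S}P_j^{(l)}\succeq0 .$$

Put $q_l=V_{\{l\}}$. These three operators commute; let $s,e_2,e_3$ be their elementary symmetric polynomials of degrees 1, 2 and 3. Below, $\sum'$ runs over the three unordered pairs $\{l,k\}$, and $i$ denotes the remaining index. Inclusion–exclusion gives

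$$\mathbb E_\sigma\,Q_{\sigma(l)}^{(l)}Q_{\sigma(k)}^{(k)}=\tfrac32q_lq_k-\tfrac12V_{lk},\qquad\mathbb E_\sigma\prod_lQ_{\sigma(l)}^{(l)}=\tfrac92e_3-\tfrac32{\sum}'q_iV_{lk}+V_{123}.$$

It follows that

$$I-\Pi=s-\tfrac32e_2+\tfrac92e_3+{\sum}'\big(\tfrac12-\tfrac32q_i\big)V_{lk}+V_{123},\qquad I-Z=s-{\sum}'V_{lk}+V_{123}.$$

By (1), it suffices to show that

$$\Gamma:=\tfrac13\big[8(I-\Pi)-5(I-Z)\big]=s-4e_2+12e_3+{\sum}'(3-4q_i)V_{lk}+V_{123}\tag{9}$$

is positive semidefinite.

For a real polynomial $f=\alpha+\sum_l\beta_lq_l+\sum_{l,k}\omega_{lk}q_lq_k$ with $\omega$ symmetric, and a symmetric operator $F$, define

$$f[F]=\alpha F+\tfrac12\sum_l\beta_l(q_lF+Fq_l)+\sum_{l,k}\omega_{lk}\,q_lFq_k .$$

This expression is linear in $f$ and in $F$, and it has two further properties.

* If $F$ commutes with every $q_l$ that occurs in $f$, then $f[F]=f(q)F$.
* If $f\ge0$ on $\mathbb R^3$ and $F\succeq0$, then $f[F]\succeq0$. Indeed, a nonnegative quadratic polynomial is a sum of squares of affine functions $u$, and $u^2[F]=u(q)Fu(q)$.

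Choose

$$\begin{aligned}f_\emptyset&=s^2,&f_l&=\tfrac14(1-2q_l)^2+\tfrac34(1-2s+2q_l)^2,\\f_{lk}&=f_l+f_k-f_\emptyset+3-4q_i,\qquad&f_{123}&=f_1+f_2+f_3-2f_\emptyset+10-4s.\end{aligned}$$

We have $V_S=\sum_{S'\supseteq S}F_{S'}$ and $I-s=\sum_S(1-|S|)F_S$. Linearity and the first property give

$$\sum_Sf_S[F_S]=s^2(I-s)+\sum_lq_lf_l(q)+{\sum}'(3-4q_i)V_{lk}+V_{123}.\tag{10}$$

Direct expansion gives

$$\begin{aligned}\sum_lq_l(1-2q_l)^2&=s-4s^2+8e_2+4s^3-12se_2+12e_3,\\\sum_lq_l(1-2s+2q_l)^2&=s-8e_2+4se_2+12e_3 .\end{aligned}$$

So the first two terms on the right of (10) add up to $s-4e_2+12e_3$. Comparing with (9), we find $\Gamma=\sum_Sf_S[F_S]$.

It remains to check that every $f_S$ is nonnegative on $\mathbb R^3$. This is clear for $f_\emptyset$ and $f_l$. For the others,

$$f_{lk}=(2-q_l-q_k-2q_i)^2+2(q_l-q_k)^2+(1-q_i)^2,$$

$$f_{123}=13-11s+s^2+4\sum_lq_l^2\ \ge\ 13-11s+\tfrac73s^2\ >\ 0,$$

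where the last step holds because $11^2<4\cdot13\cdot\frac73$. Hence $\Gamma\succeq0$ and $\lambda_3\le8/5$. □

For comparison, suppose that $P_1,P_2,P_3$ commute. On a joint eigenvector, the operators $Q_j^{(l)}$ form a $3\times3$ array of zeros and ones. If $t$ of its rows, indexed by $j$, are nonzero, then $I-Z$ equals $t/3$. The operator $I-\Pi$ equals the probability that a random permutation meets a one, which is at least $1/3$, $1/2$ and $2/3$ for $t=1,2,3$. The ratio is then at most $3/2$. Reaching $8/5$ therefore requires clusterings whose projections do not commute.
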